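# The Delay Cost of Multiple Hops in Wireless Networks with Arbitrary Interference and Poisson Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Can every flow in a wireless network have mean delay proportional to its hop count, at a small cost in throughput? We study this question for Poisson arrivals and arbitrary downward-closed interference constraints. Let $H$ be the largest hop count. We first show that the answer is no, even for chordal conflict graphs, on which single-hop traffic has size-independent delay at every fixed fraction of capacity below one. At any fixed fraction above $1/k$, where $k\ge2$, there are instances in which some flow must spend $\Omega(\log^{(k-1)}H)$ slots per hop, with the logarithm iterated $k-1$ times. We then show that the cost of multiple hops is at most polylogarithmic in every interference model. If single-hop traffic at given link loads can be served with mean delay $d$ on every link, then any multi-hop traffic using a $1-\epsilon$ fraction of those loads can be served with mean delay $O(d\epsilon^{-2}\log^7(H/\epsilon))$ per hop for every flow. If the single-hop delays have exponential tails, one logarithm suffices, and this is tight. These policies are centralized and need not be efficient. For the SINR model with linear power, and for graphs of bounded inductive independence, we give a polynomial-time policy that loses a constant factor in throughput and a logarithm of the largest delay target in delay. None of the bounds depends on the network size or on individual flow rates.**

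***Index Terms*—Contention Resolution, End-to-end Delay, Interference, Lower Bounds, Throughput.**

## I. Introduction

A packet on a route of $h$ hops needs at least $h$ slots. Under primary interference, Jagabathula and Shah [2] matched this bound within a constant factor for every flow, while keeping a constant fraction of the capacity region. Pei, Parthasarathy, Srinivasan and Vullikanti [1] single out the general version of this question as an important open problem. They obtain per-flow bounds that do not depend on the network size, and use them to approximate *Delay-Constrained Throughput Maximization* (DCTM) in unit-disk networks. Their delay bound is quadratic in the hop count and in the inverse flow rate. Their throughput guarantee is inversely proportional to the interference degree $I_{max}$. They leave fairness constraints and SINR interference open.

In some interference models, low delay is out of reach even for one-hop traffic. The natural benchmark is therefore the set of link loads that *single-hop* traffic can sustain with low delay. We ask what more must be paid when the same loads come from long routes. Let $h_f$ be the hop count of flow $f$, and let $H=\max_f h_f$. All our results assume independent Poisson arrivals.

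Our contributions are the following.

1. *Linear delay is impossible at any constant efficiency* (Theorem 1). For each $k\ge2$ and $\theta\in(1/k,1]$, we construct networks with chordal conflict graphs, loaded to at most a fraction $\theta$ of capacity, in which every policy gives some flow mean delay $\Omega(h_f\log^{(k-1)}H)$. Guaranteeing delay $O(h_f)$ on this class costs a factor $\Omega(\log^*H)$ in throughput. Single-hop traffic on chordal graphs has size-independent delay at every fixed $\theta<1$, so the obstruction comes from the routes.

2. *Multi-hop scheduling reduces to single-hop scheduling* (Theorem 2). In every downward-closed interference model, a $1-\epsilon$ fraction of any load with single-hop mean delay $d$ can be carried on arbitrary routes with per-flow delay $O(d\epsilon^{-2}h_f\log^7(H/\epsilon))$. With exponential single-hop tails, the bound is $O(d\epsilon^{-1}h_f\log(H/\epsilon))$, and the logarithm is necessary. This is an existence theorem for centralized policies. Its main ingredient is an entropy argument that schedules sparse sets of failed requests without using any structure of the interference.

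3. *A tight bound and a characterization.* On chordal conflict graphs, at any fixed fraction of capacity in $(1/2,1)$, the worst-case optimal delay per hop is $\Theta(\log H)$ (Theorems 1 and 3). A family of interference models allows size-independent delay at a constant fraction of capacity exactly when it has constant-factor contention resolution schemes for Poisson samples (Corollary 1).

4. *DCTM with fairness and SINR constraints* (Theorem 4). For the SINR model with linear power, and for conflict graphs of bounded inductive independence, we give a polynomial-time $(\Omega(1),O(\log 2\Delta_m))$ bi-criteria approximation. Here $\Delta_m$ is the largest delay target. The throughput guarantee holds for each session separately.

*Organization.* Section II reviews earlier work, and Section III gives the model. Section IV proves the lower bound, and Section V proves the upper bounds. Section VI treats DCTM, and Section VII lists open problems.

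## II. Related Work

*Wired networks and shared channels:* Product-form networks give mean delay linear in the hop count when links do not interfere [5]. Scheideler and Vöcking [6] turn static routing algorithms into dynamic ones, with a separate mechanism for packets that fail. Goldberg et al. [7] obtain constant expected delay on a single channel by a hierarchy of retries. The frame structure in Step 5 of Section V follows these ideas and those of [4].

*Arbitrary wireless networks:* Table I lists the closest results. Huang, Lin and Wang [3] obtain delay linear in the hop count using window flow control, with a bound that depends on the flow's rate. The closest work to our reduction is that of Kesselheim [4]. He converts static algorithms for linear interference measures, including SINR models, into dynamic protocols whose delay per hop is polylogarithmic in the network size. Our reduction needs no linear measure, and network size does not enter. His protocols, unlike ours, can be distributed and also handle adversarial arrivals.

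Jones and Modiano [8] study hard deadlines for deterministic traffic through pinwheel scheduling. Shah, Tse and Tsitsiklis [9] prove hardness results for low-delay scheduling that already apply to one hop. Our lower bound is unconditional and concerns graphs on which the single-hop problem is easy.

**TABLE I: Per-flow mean delay guarantees.** $D$ is the maximum conflict degree and $\lambda_f$ is the flow rate. Dependence on $\epsilon$ is suppressed.

| Source | Interference | Delay | Throughput |
|---|---|---|---|
| [2] | primary | $O(h_f)$ | $\Omega(1)$ of capacity |
| [2] | conflict graph | $O(h_fD^2)$ | $\Omega(1/D^2)$ of capacity |
| [3] | conflict graph | $O(h_f/\lambda_f)$ | about $1/I_{max}$ of capacity |
| [1] | conflict graph | $O(h_f^2/\lambda_f^2)$ | $\Omega(1/I_{max})$ of capacity |
| [4] | SINR, linear power | $h_f\cdot$ polylog(network size) | $\Omega(1)$ of capacity |
| Section VI | SINR, linear power | $O(h_f\log 2H)$ | $\Omega(1)$ of capacity |
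| Theorem 2 | any downward-closed | $O(d\,h_f\log^7 2H)$ | $1-\epsilon$ of any load with single-hop delay $d$ |

*Contention resolution and coupling:* Our resolvers are multi-slot Poisson versions of the contention resolution schemes of Chekuri, Vondrák and Zenklusen [10]. Spread random sets are used as in [11]. Coupling one coordinate at a time under an entropy bound is in the spirit of Marton [12].

## III. Network Model and Scheduling

### A. Network Model

The network is a finite directed graph with link set $\mathcal L$. An *interference model* is a family $\mathcal S$ of subsets of $\mathcal L$ that contains all singletons and is closed under taking subsets. In each slot, a policy activates a set in $\mathcal S$, and each active link forwards at most one packet. A packet makes at most one hop per slot, starting in the slot after it arrives. Policies may be centralized and randomized, and they know the arrival rates.

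Flow $f$ has a fixed route of $h_f$ links. It receives a Poisson number of packets with mean $\lambda_f>0$ in each slot, independently across flows and slots. The network starts empty. The *load* $x_l$ is the total rate at which the flows cross link $l$. The capacity region is $\Lambda=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$ [13].

For a conflict graph on $\mathcal L$, the family $\mathcal S$ consists of the independent sets. The graph is *chordal* if the links can be ordered so that the earlier neighbors of each link form a clique. Chordal graphs are perfect. For a perfect graph, $\Lambda$ consists of the nonnegative vectors whose sum over each clique is at most one [14].

### B. Delay and Low-delay Regions

Let $Q_f(t)$ be the number of packets of $f$ in the network at the end of slot $t$. Following Little's law, the mean delay of $f$ is
$$D_f=\frac1{\lambda_f}\limsup_{t\to\infty}\frac1t\sum_{s\le t}\mathbb E\,Q_f(s).$$

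The *single-hop system* with rates $\mu$ has a one-hop flow of rate $\mu_l$ on each link with $\mu_l>0$. For $d\ge1$, we define two regions.

- $\Lambda_d$ is the set of $\mu$ for which some policy gives every single-hop flow mean delay at most $d$.
- $\Lambda_d^{\exp}$ is the set of $\mu$ for which some policy satisfies the following, for every link $l$ and integer $u\ge0$. The expected number of packets that arrive on $l$ by slot $t$ and have delay above $u$ is at most $(e^{1-u/d}+o(1))\mu_lt$ as $t\to\infty$.

### C. Resolvers

A *batch* is a finite set of transmission requests. Each request has one of finitely many *types*, and each type belongs to a link. In a *Poisson batch*, the numbers of requests of the different types are independent Poisson variables. Its load on a link is the sum of the means of that link's types. A random subset of a Poisson batch is *$\delta$-sparse* if, for each type, it contains in expectation at most $\delta$ times that type's mean. The subset may depend on the batch in any way.

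A *$(\nu,T,\delta)$-resolver* is a randomized rule that takes a Poisson batch of known means and load at most $\nu$. It schedules requests in at most $T$ slots, and leaves only a $\delta$-sparse subset unserved.

It suffices to give such a rule for one type per link and load exactly $\nu$. For other batches, add independent dummy requests and choose the served requests on each link uniformly. We also use the Mecke identity: the expected unserved fraction of a type equals the failure probability of one extra request of that type, added to an independent copy of the batch.

## IV. Impossibility of Linear Delay

Write $\log^{(j)}$ for the $j$-fold iterated logarithm. Let $\log^*H$ be the least $j$ with $\log^{(j)}H\le1$.

**Theorem 1.** *(a) Fix $k\ge2$ and $\theta\in(1/k,1]$. There is a constant $c>0$ with the following property. For all large $H$, there is a network with a chordal conflict graph, routes of at most $H$ hops and load in $\theta\Lambda$, in which every policy has*
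$$\max_f D_f/h_f\ \ge\ c\log^{(k-1)}H.$$
*(b) For all large $H$, there is such a network with load in $O(1/\log^*H)\cdot\Lambda$, in which every policy has $\max_fD_f/h_f=\Omega(\log^*H)$.*

The idea is that a clique of links carrying long routes is kept busy by only a few packets at a time. Another clique may conflict with a small share of its flows, and yet occasionally conflict with all the packets present. During such a period, the two cliques act as one. We nest this event until $k$ cliques act as one.

*Proof:* Fix an integer $g\ge1$. We build a network in which no policy has $D_f\le gh_f$ for all $f$.

(1) **Construction.** Put
$$\eta=\frac{\theta-1/k}{5},\qquad v=\theta-\eta,\qquad q=\lceil k/\eta\rceil.$$
Starting from $\pi_1=1$, define
$$m_j=\Big\lceil\frac{10g}{\eta^2\pi_j}\Big\rceil,\qquad \pi_{j+1}=\frac{\eta\pi_j}{2}\,4^{-qm_j}.\tag{1}$$
Let $H_j=m_{j+1}\cdots m_k$, with $H_k=1$, and let $W_j=m_jH_j$. Then $W_j=m_jW_{j+1}$ for $j<k$.

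The flows are grouped into *blocks*, which form a rooted tree with depths $1,\dots,k$. A block at depth $j$ has $2qm_j$ flows of equal rate and total rate $v/H_j$. Each flow has its own path of $H_j$ links, disjoint from all other paths. The loads on a block's links therefore sum to $v$. All links in a block conflict with one another.

If $j<k$, the block has one child for each set $A$ of $2m_j$ of its flows. The links of the flows in $A$ conflict with every link in that child's subtree. Their loads sum to $v/q$. There are no other conflicts.

For any block, its links and the links of the sets $A$ on the path from the root to it form a clique. This clique contains all neighbors of the block's links at equal or smaller depth. Ordering the links by depth shows that the graph is chordal, and that every clique lies in a clique of this form. Such a clique has load at most
$$v(1+k/q)\le(\theta-\eta)(1+\eta)\le\theta.$$
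Hence the load vector lies in $\theta\Lambda$.

(2) **Random blocks and intervals.** Suppose a policy has $D_f\le gh_f$ for all $f$. Then each block has long-run mean backlog at most $g$.

Independently of the run of the policy, choose a uniformly random path $b_1,\dots,b_k$ from the root. Let $A_j$ be the set that defines the child $b_{j+1}$. Choose $t$ uniformly from $\{1,\dots,t_0\}$, and put $I_1=(t,t+W_1]$. For $j<k$, cut $I_j$ into $m_j$ intervals of length $W_{j+1}$, and choose $I_{j+1}$ uniformly among them.

Each endpoint of $I_j$ equals $t$ plus an independent offset of at most $W_1$. For large $t_0$, the expected backlog of $b_j$ at either endpoint is therefore at most $2g$.

Call $b_j$ *regular* if its backlog is at most $\eta m_j$ at both endpoints of $I_j$, and its number of arrivals in $I_j$ is within $\eta m_j$ of the mean $vm_j$. By the inequalities of Markov and Chebyshev,
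$$\Pr[b_j\text{ is not regular}]\le\frac{4g}{\eta m_j}+\frac1{\eta^2m_j}\le\frac{\pi_j}2.\tag{2}$$

A regular block transmits at most $(v+2\eta)m_j\le2m_j$ distinct packets during $I_j$. At least $(v-2\eta)m_j$ packets both arrive and are delivered in $I_j$. So the block makes at least $(v-2\eta)W_j$ transmissions in $I_j$.

(3) **Nesting.** Put $u=v-3\eta=1/k+\eta$. Let $E_j$ be the event that both of the following hold:

- for every $i<j$, all packets of $b_i$ transmitted during $I_i$ belong to flows in $A_i$;
- the blocks $b_1,\dots,b_{j-1}$ make at least $(j-1)uW_j$ transmissions during $I_j$.

We claim that $\Pr[E_j]\ge\pi_j$. The event $E_1$ is certain. Assume the claim for $j$, and let $E_j'$ be the event that $E_j$ holds and $b_j$ is regular. By (2), $\Pr[E'_j]\ge\pi_j/2$.

On $E_j'$, all transmissions of $b_1,\dots,b_j$ during $I_j$ lie in one clique. They occupy distinct slots, and so fill a fraction at least $ju+\eta$ of $I_j$.

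If $j<k$, the choices of $I_{j+1}$ and $A_j$ are still fresh and independent. The filled fraction of $I_{j+1}$ is at most one and has conditional mean at least $ju+\eta$. It is therefore at least $ju$ with probability at least $\eta$. At least one of the $\binom{2qm_j}{2m_j}\le4^{qm_j}$ choices of $A_j$ contains every flow that $b_j$ transmits during $I_j$. Thus
$$\Pr[E_{j+1}]\ge\frac{\pi_j}{2}\,\eta\,4^{-qm_j}=\pi_{j+1}.$$

It follows that $E_k'$ has positive probability. On this event, a fraction at least $ku+\eta>1$ of $I_k$ is filled. This is a contradiction.

(4) **Route lengths.** By (1) and $q\ge2/\eta$, we have $m_1=O(g/\eta^2)$ and
$$m_{j+1}\le qm_j4^{qm_j}\le8^{qm_j}.$$
The longest route has $H_1\le m_k^k$ hops. For fixed $k$ and $\theta$, it follows that $H_1$ is at most the $(k-1)$-fold exponential of $Cg$, for some $C=C(k,\theta)$. Taking $g=\lfloor C^{-1}\log^{(k-1)}H\rfloor$ proves (a).

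For (b), take $\theta=2/k$ and $g=k$. Then $q$ and $m_1$ are polynomial in $k$, so $H_1$ is at most an exponential tower of height $O(k)$. We may therefore take $k=\Omega(\log^*H)$. ■

The proof also applies to policies that know all future arrivals. The constructed graphs have unbounded $I_{max}$, and their routes cannot be shortened by the path refinement of [1]. The theorem makes no claim about unit-disk networks.

## V. Delay Upper-bounds

**Theorem 2.** *Consider any interference model, and let $0<\epsilon\le1/2$. Let the flows have Poisson arrivals, routes of at most $H$ hops, and load $x\le(1-\epsilon)\mu$.*

*(a) If $\mu\in\Lambda_d$, some policy has $D_f=O\big(d\,\epsilon^{-2}h_f\log^7(H/\epsilon)\big)$ for every flow.*

*(b) If $\mu\in\Lambda_d^{\exp}$, some policy has $D_f=O\big(d\,\epsilon^{-1}h_f\log(H/\epsilon)\big)$ for every flow.*

*The implied constants are absolute.*

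Packets will advance one hop per frame, so we need a resolver that fails with probability $1/\mathrm{poly}(H)$. A bound on mean delay gives a failure probability only inversely proportional to the frame length. Repetition lowers this probability but wastes throughput. We instead collect the failures of many independent batches and serve them together in a few extra slots.

The difficulty is that failures can be arbitrarily correlated within a batch, while the resolver has a guarantee only for Poisson input. Steps 3 and 4 show how to hide the failures inside a small number of exactly Poisson batches.

(Step 1) **From a single-hop policy to a resolver.**

**Lemma 1.** *Let $T$ and $u$ be positive integers. If $\mu\in\Lambda_d$, there is a $(T\mu,T,2d/T)$-resolver. If $\mu\in\Lambda^{\exp}_d$, there is a $(T\mu,T+u,2e^{1-u/d})$-resolver.*

*Proof:* Choose $t$ uniformly from a long initial interval. Simulate the single-hop policy, placing the batch's requests uniformly in $(t,t+T]$ and generating fictitious arrivals in all other slots. The simulated arrivals have the correct law.

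In the first case, output the sets activated during $(t,t+T]$. The number of requests on $l$ exceeds the number of its activations by at most $Q_l(t+T)$. This has mean at most $2d\mu_l$ when the initial interval is long enough.

In the second case, output the sets activated during $(t,t+T+u]$. Every request whose simulated delay is at most $u$ is served. ■

(Step 2) **Repetition.**

**Lemma 2.** *If a $(\nu,T,1-s)$-resolver exists, then for every integer $K\ge1$ there is a $(K\nu,K^2T,2e^{-sK/8})$-resolver.*

*Proof:* Assign each request independently and uniformly to one of $K$ parts, and run the given resolver on each part. Do this $K$ times, independently.

Add a tagged request to a batch $R$. Let $\phi(R)$ be its probability of success in one repetition, given $R$. Let $\psi_i$ be its probability of success if it joins part $i$, given the contents of that part. The $\psi_i$ are independent, lie in $[0,1]$, and have mean at least $s$. Also, $K\phi=\mathbb E[\sum_i\psi_i\mid R]$. By Jensen's inequality,
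$$\mathbb E\,e^{-K\phi}\le\prod_i\mathbb E\,e^{-\psi_i}\le e^{-(1-1/e)sK}.$$
Hence $\Pr[\phi<s/2]\le e^{-sK/8}$. When $\phi\ge s/2$, all $K$ repetitions fail with probability at most $e^{-sK/2}$. ■

(Step 3) **Peeling a correlated set.** Consider cells $z\in[N]=\{1,\dots,N\}$, with numbers $p_z>0$ and weights $w_1\ge\dots\ge w_N\ge0$. Put $W=\sum_zw_zp_z$.

A random set $F\subseteq[N]$ is *spread* if $\Pr[A\subseteq F]\le\prod_{z\in A}p_z$ for every $A$. A random set $G\subseteq[N]$ is *smooth* if, for every $z$,
$$\Pr\big[z\in G\mid G\cap[z-1]\big]\le e^2p_z\quad\text{almost surely}.$$

**Lemma 3.** *Let $F$ be spread and let $L\ge1$ be an integer. Then $F$ contains $L(L+1)$ disjoint smooth sets, each a function of $F$, such that the rest of $F$ has expected weight at most $2e^{-L}W$.*

*Proof:* Let $r_z=\Pr[z\in F\mid F\cap[z-1]]$, and put $G=\{z\in F:r_z\le e^2p_z\}$. This set is smooth, because $G\cap[z-1]$ is determined by $F\cap[z-1]$.

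Fix $j\le N$. For the realized value $A$ of $F\cap[j]$, the chain rule and spreadness give
$$\prod_{z\in A}r_z\prod_{z\in[j]\setminus A}(1-r_z)\le\prod_{z\in A}p_z.$$
Take logarithms and expectations, and use $(1-r)\ln(1-r)\ge-r$. We obtain
$$\sum_{z\le j}\mathbb E\Big[r_z\ln\frac{r_z}{ep_z}\Big]\le0.$$
This holds for every $j$, and the weights are nonincreasing. Therefore
$$\sum_zw_z\,\mathbb E\Big[r_z\ln\frac{r_z}{ep_z}\Big]\le0.\tag{3}$$

If $r>e^2p$, then $r\ln(r/(ep))\ge r$. For all $r\ge0$, we have $r\ln(r/(ep))\ge-Lr-e^{-L}p$, by the tangent line at $r=e^{-L}p$. Substituting these bounds in (3) gives
$$\mathbb E\,w(F\setminus G)\le L\,\mathbb E\,w(G)+e^{-L}W.$$
Equivalently,
$$\mathbb E\,w(F\setminus G)-e^{-L}W\le\frac L{L+1}\big(\mathbb E\,w(F)-e^{-L}W\big).$$

The set $F\setminus G$ is again spread, so we can repeat the construction. Initially $\mathbb E\,w(F)\le W$, and $(L/(L+1))^{L(L+1)}\le e^{-L}$. The lemma follows. ■

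(Step 4) **Repairing many sparse sets together.**

**Lemma 4.** *Suppose a $(\nu,T,1/2)$-resolver exists. Let $(R_i,F_i)$, $1\le i\le n$, be independent and identically distributed, where $R_i$ is a Poisson batch of load at most $\nu$ and $F_i\subseteq R_i$ is $\delta$-sparse. Let $L\ge\max\{1,n\delta\}$ be an integer. Then some rule, given $F_1,\dots,F_n$, uses at most $2^{15}L^4T$ slots and leaves an unserved part of each $F_i$ that is $6e^{-L}$-sparse in $R_i$.*

The number of slots does not depend on $n$. This is what preserves throughput.

*Proof:* Let $\nu_\tau>0$ be the mean of type $\tau$ in $R_i$. Fix weights $w_\tau\ge0$, and put $W=\sum_\tau w_\tau\nu_\tau$. We first give a rule whose total expected unserved weight is at most $4ne^{-L}W$.

*Cells.* Give each request an independent uniform label in $[M]$. A cell $z$ is a pair consisting of a type $\tau$ and a label. Set $p_z=\nu_\tau/M$ and $w_z=w_\tau$, and order the cells by nonincreasing weight. Choose $M$ so large that every $p_z\le\min\{e^{-L},e^{-2}/2\}$.

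Abandon each request of $F_i$ that shares its cell with another request of $F_i$. This loses expected weight at most $e^{-L}W$ for each $i$. What remains can be viewed as a set of cells. It is spread, because the cell counts of $R_i$ are independent Poisson variables with means $p_z$.

Apply Lemma 3 to each of these $n$ sets separately. Abandoning the remainders loses a further $2e^{-L}W$ at most, for each $i$. We serve the smooth pieces in $L(L+1)$ rounds, taking one piece from each $i$ per round.

*One round.* Let $G_1,\dots,G_n$ be the pieces of the round. They are independent. Put
$$K=128L,\qquad r_{i,z}=\Pr\big[z\in G_i\mid G_i\cap[z-1]\big].$$
Call $z$ *crowded* if $\sum_ir_{i,z}>Kp_z/2$. The variables $r_{i,z}/(e^2p_z)$ are independent across $i$, lie in $[0,1]$, and have total mean at most $n\delta/e^2\le L/e^2$. Hence
$$\Pr[z\text{ is crowded}]\le\exp\big((e-1-64)L/e^2\big)\le e^{-8L}.$$

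Abandon the requests in crowded cells. Whether $z$ is crowded is determined by the earlier cells. So the expected number abandoned at $z$ is at most $ne^2p_ze^{-8L}$.

Now visit the cells in order. Given the history before $z$, the number of requests at $z$ is a sum of independent Bernoulli variables with means $r_{i,z}\le1/2$. Each is stochastically dominated by a Poisson variable of mean $2r_{i,z}$. The number retained is therefore dominated by a Poisson variable of mean $Kp_z$, whether or not $z$ is crowded.

Using a monotone coupling and fresh randomness, add dummy requests at $z$ so that the total has exactly this Poisson law, given the history. That law does not depend on the history. Thus the totals are independent, and they form a Poisson batch with type means $K\nu_\tau$.

Serve this batch by Lemma 2 with $s=1/2$. This takes $K^2T$ slots and loses at most $2Ke^{-8L}\nu_\tau$ requests of type $\tau$ in expectation.

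All rounds together take $L(L+1)K^2T\le2^{15}L^4T$ slots. Their expected lost weight is at most
$$L(L+1)(ne^2+256L)e^{-8L}W\le ne^{-L}W.$$
The total loss is therefore at most $4ne^{-L}W$.

*Removing the weights.* Consider all rules that use at most $2^{15}L^4T$ slots. Their vectors of expected losses, indexed by type, form a convex set. Suppose this set is disjoint from $\{y:y_\tau<6ne^{-L}\nu_\tau\text{ for all }\tau\}$. Separation then gives a nonzero $w\ge0$ for which every rule loses weight at least $6ne^{-L}W$. This contradicts the bound just proved.

So a single rule loses at most $6ne^{-L}\nu_\tau$ for every type. Applying it after a uniformly random permutation of $F_1,\dots,F_n$ divides the expected loss equally among them. ■

**Lemma 5.** *Let $n$ and $L$ be positive integers. If a $(\nu,T,\delta)$-resolver exists with $\delta\le\min\{1/2,L/n\}$, then so does an $\big(n\nu,(n+2^{15}L^4)T,6e^{-L}\big)$-resolver.*

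*Proof:* Split the batch randomly into $n$ independent Poisson batches. Resolve each independently, and apply Lemma 4 to the failures. ■

(Step 5) **From a resolver to a multi-hop policy.** The policy must deliver every packet, including those on which the resolver fails.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let the flows have load $x$, let $B$ be a positive integer, let $0<\gamma<1$, and let $L\ge C_0\ln(2H/\gamma)$ be an integer. If a $(Bx,(1-\gamma)B,6e^{-L})$-resolver exists, then some policy has $D_f\le(h_f+2)B$ for every flow.*

*Proof:* Divide time into frames of $B$ slots, numbered from $0$. The policy generates fictitious arrivals for the $H$ frames before frame $0$, so that all frames look alike.

*Stage 0.* A packet arriving in frame $i$ submits a request for its $j$th hop in frame $i+j$. It does so even if one of its earlier requests failed. The requests of type $(f,j)$ in frame $t$ are thus the arrivals of $f$ in frame $t-j$. Each frame's requests form a Poisson batch of load $Bx$.

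Run the resolver in each frame. This leaves at least $\gamma B$ *spare* slots per frame. A packet whose requests all succeed has delay at most $(h_f+1)B$. Any other packet stops at its first failure and is called *stranded*.

*Parameters.* Set
$$L_k=2^kL,\qquad\delta_k=6He^{-L_k},\qquad n_k=\lceil e^{L_k/8}\rceil,\qquad N_0=H,\qquad N_k=5n_kN_{k-1}.$$
Then $N_k\le10^kHe^{L_k/4}$. For large $C_0$, all $k\ge1$ satisfy
$$n_k\sqrt{\delta_{k-1}}\le1,\qquad n_k\ge2^{k+16}HL_k^4/\gamma.\tag{4}$$
For large $C_0$ we also have
$$\sum_{k\ge1}3N_k\delta_{k-1}\le18H^2\sum_{k\ge1}10^ke^{-L_k/4}\le1.\tag{5}$$

Let $U_k(i)$ be the set of packets that arrived in frame $i$ and are stranded after stage $k$. Stage $k\ge1$ will act on *groups* of $N_k$ consecutive frames, aligned at frame $0$. We attach a group's random choices to its first frame. We maintain three properties.

1. $U_k(i)$ is $\delta_k$-sparse among the arrivals of frame $i$, with flows as types.
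2. $U_k(i)$ depends only on arrivals and random choices within $N_0+\dots+N_k\le2N_k$ frames of $i$.
3. The joint law of $U_k(i)$ and the arrivals of frame $i$ has period $N_k$ in $i$.

All three hold for $k=0$, the first by a union bound over hops.

*Stage $k\ge1$.* Split each group into its $5N_{k-1}$ residue classes modulo $5N_{k-1}$. Each class has $n_k$ frames. By properties 2 and 3, the pairs consisting of a frame's arrivals and its set $U_{k-1}(i)$ are independent and identically distributed within a class.

For each class and each $j=1,\dots,H$ in order, apply Lemma 4 to the $j$th-hop requests of the stranded packets. Use the parameters $\nu=Bx$, $T=B$, $n=n_k$ and $L_k$. The hypothesis of Lemma 4 follows from (4).

If all of a packet's requests are served in this stage, it follows the resulting schedule, skipping hops it has already made. Otherwise it stays where it is and remains stranded. A union bound over hops gives property 1. Properties 2 and 3 follow from the construction.

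*Timing.* The schedule of one group takes at most
$$5N_{k-1}H\cdot2^{15}L_k^4B\le\gamma BN_k/2^{k+1}$$
slots, by (4). Give stage $k$ the spare slots of the frames congruent to $2^{k-1}$ modulo $2^k$. These sets of frames are disjoint for different $k$. Any $N_k$ consecutive frames include at least $N_k/2^{k+1}$ frames of stage $k$.

The groups of successive stages are nested. Hence a group's schedule can be computed $H$ frames after the group ends, when its stage-0 outcomes are all known. Execute it during the next $N_k$ frames. A packet delivered in stage $k$ has delay at most $(2N_k+H)B\le3N_kB$.

Since $\delta_k\to0$, every packet is delivered almost surely. By (5), the expected total delay of the packets of $f$ arriving in any one frame is at most $B\lambda_f(h_f+2)B$. The sum $\sum_{s\le t}Q_f(s)$ is at most the total delay of the packets that arrive by slot $t$. Hence $D_f\le(h_f+2)B$. ■

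*Proof of Theorem 2:* Put $L=\lceil C_0\ln(8H/\epsilon)\rceil$. In both cases we obtain a $(T\mu,(1+\epsilon/4)T,6e^{-L})$-resolver with $T\ge4/\epsilon$.

For (a), let $n=\lceil2^{17}L^4/\epsilon\rceil$ and $T_0=\lceil2dn/L\rceil$. Lemma 1 gives a $(T_0\mu,T_0,L/n)$-resolver. Lemma 5 then gives the required resolver, with $T=nT_0=O(dL^7/\epsilon^2)$.

For (b), use Lemma 1 with $u=\lceil d(L+2)\rceil$ and $T=\lceil4u/\epsilon\rceil=O(dL/\epsilon)$.

Now take $B=\lfloor(1+\epsilon)T\rfloor$. Then $Bx\le T\mu$ and $B-(1+\epsilon/4)T\ge\epsilon T/2\ge\epsilon B/4$. Apply Lemma 6 with $\gamma=\epsilon/4$. ■

*Tightness of part (b).* Take the network of Theorem 1 with $k=2$ and $\theta=2/3$, and let $\mu=9x/8$. Every clique has $\mu$-load at most $3/4$. We check that $\mu\in\Lambda_d^{\exp}$ for an absolute constant $d$.

In the single-hop system, serve each block in arrival order. A child block pauses only when the root uses a link of that child's set $A$. The root is a single queue of load at most $3/4$, so its backlog and delay have uniformly exponential tails.

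Suppose a child's packet arrives in slot $t$ and is still waiting after slot $t+u$. Let $s<t$ be the last time at which that child was empty. Then the root's backlog at $s$, plus the arrivals to $A$ and to the child in $(s,t+u]$, is at least $t+u-s-1$. These arrivals have mean at most $\frac34(t+u-s)$. A Chernoff bound, summed over $s$, bounds the probability by $O(e^{-\Omega(u)})$.

By Theorem 1, the factor $\log H$ in part (b) therefore cannot be reduced.

For chordal graphs, a resolver can be given directly.

**Theorem 3.** *Suppose the conflict graph is chordal and the Poisson flows have load in $(1-\epsilon)\Lambda$, where $0<\epsilon\le1/2$. Then some policy has $D_f=O(\epsilon^{-2}h_f\log(H/\epsilon))$ for every flow.*

*Proof:* Let $C_l$ be the clique formed by $l$ and its earlier neighbors. Put $T=\lfloor(1-\epsilon/2)B\rfloor$. Reject a request on $l$ if the batch has at least $T$ other requests on $C_l$. Assigning the remaining requests greedily, in link order, uses at most $T$ slots.

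The number of other requests on $C_l$ is Poisson with mean at most $(1-\epsilon)B$. For $B\ge4/\epsilon$, Bernstein's inequality bounds the rejection probability by $e^{-\epsilon^2B/32}$. Apply Lemma 6 with $\gamma=\epsilon/2$, $L=\lceil C_0\ln(4H/\epsilon)\rceil$ and $B=\lceil32L/\epsilon^2\rceil$. ■

This matches Theorem 1 with $k=2$ at every fixed fraction of capacity in $(1/2,1)$. Taking $H=1$ gives the size-independent single-hop delay claimed in Section I.

Finally, say that an interference model has *gap at most $\kappa$* if every $y\in\Lambda$ has a $(y,1,1-1/\kappa)$-resolver. This is the Poisson form of a $1/\kappa$-balanced contention resolution scheme [10].

**Corollary 1.** *There is an absolute constant $c>0$ such that the following hold for Poisson traffic.*

*(a) If the gap is at most $\kappa$, then all flows with load in $(c/\kappa)\Lambda$ can be served with $D_f=O(\kappa^2h_f\log^{20}(2H))$.*

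*(b) If $\theta\Lambda\subseteq\Lambda_d$ for some $0<\theta\le1$, then the gap is at most $10d/\theta$.*

*Proof:* (a) Let $y\in\Lambda$, let $\ell$ be a large absolute integer constant, and put $K=\lceil8\kappa\ell\rceil$. Lemma 2 gives a $(Ky,K^2,2e^{-\ell})$-resolver.

Apply Lemma 5 successively with $L=\ell^2,\ell^4,\ell^8,\dots$ and $n=L^5$. Each application is valid because $6e^{-\sqrt L}\le L^{-4}$. The overhead factors $1+2^{15}/L$ have product at most $2$.

Stop at the first $L\ge C_0\ln(4H)$. The product $N$ of the values of $n$ is at most $L^{10}=O(\log^{20}(2H))$. We now have an $(NKy,2NK^2,6e^{-L})$-resolver. Apply Lemma 6 with $B=4NK^2$, $\gamma=1/2$ and $x\le y/(4K)$.

(b) Put $T=\lceil4d/\theta\rceil$. For $y\in\Lambda$, Lemma 1 gives a $(T\theta y,T,1/2)$-resolver, and $T\theta y\ge y$. Keeping one of its $T$ slots at random serves a fraction at least $1/(2T)\ge\theta/(10d)$ of each type. ■

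## VI. Multi-commodity Flows with Delay Guarantees

In DCTM, each session $c$ has a source, a destination and a delay target $\Delta(c)\ge1$. Put $\Delta_m=\max_c\Delta(c)$. Call a vector of session rates *admissible* if it splits into path flows whose load lies in $\Lambda$ and whose rate-weighted mean hop count is at most $\Delta(c)$ for each session. Every rate vector that can meet the targets is admissible, since each hop takes a slot. This hop-count relaxation and the path filtering below are taken from [1].

Call an interference model *$\kappa$-additive* if we are given coefficients $a(l',l)\in[0,1]$, with $a(l,l)=1$, that satisfy two conditions.

- (A1) If $\sum_{l'\in S\setminus\{l\}}a(l',l)<1$ for all $l\in S$, then $S\in\mathcal S$.
- (A2) For all $S\in\mathcal S$ and $l\in\mathcal L$, we have $\sum_{l'\in S}a(l',l)\le\kappa$.

**Theorem 4.** *For every $\kappa$-additive model, there is a linear program of polynomial size with the following properties.*

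*(i) If $\lambda$ is admissible, then $\lambda/(96\kappa)$ is a feasible vector of session rates.*

*(ii) For every feasible solution, Poisson traffic at its rates can be routed and scheduled so that each session has mean delay $O(\Delta(c)\log(2\Delta_m))$. Each schedule is computed in time polynomial in the input size and the number of requests being scheduled.*

Because (i) is coordinatewise, optimizing over the program approximates total throughput, weighted throughput and weighted max-min fairness within a factor $96\kappa$. Two standard classes of models have constant $\kappa$.

*Bounded inductive independence.* Suppose the links are given in an order in which the earlier neighbors of any link include at most $\kappa$ pairwise compatible links, where $\kappa\ge1$. Set $a(l',l)=1$ if $l'=l$ or $l'$ is an earlier neighbor of $l$, and set it to $0$ otherwise. Both conditions are immediate, even when $I_{max}$ is unbounded.

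*SINR with linear power.* Let the nodes lie in a metric space with distance $\rho$. A link $l=(s_l,r_l)$ of length $\rho_l$ transmits with power $P\rho_l^\alpha$, where $\alpha$ is the path-loss exponent. With threshold $\beta\ge1$ and noise $N$, a set $S$ is feasible when
$$\sum_{l'\in S\setminus\{l\}}\Big(\frac{\rho_{l'}}{\rho(s_{l'},r_l)}\Big)^\alpha\le\sigma:=\frac1\beta-\frac NP\qquad\text{for all }l\in S.$$
We treat $\alpha$ and $\sigma>0$ as constants. The choice $a(l',l)=\min\{1,\sigma^{-1}(\rho_{l'}/\rho(s_{l'},r_l))^\alpha\}$ satisfies (A1).

Condition (A2) is essentially due to Fanghänel, Kesselheim and Vöcking [15]. To verify it, let $l^*\in S$ have the receiver closest to $r_l$. For $l'\in S$, the triangle inequality gives
$$\rho(s_{l'},r_{l^*})\le2\rho(s_{l'},r_l)+\rho_{l'}\le3\max\{\rho(s_{l'},r_l),\rho_{l'}\}.$$
Hence $a(l',l)\le\sigma^{-1}3^\alpha(\rho_{l'}/\rho(s_{l'},r_{l^*}))^\alpha$. Feasibility at $l^*$ now gives (A2) with $\kappa=1+3^\alpha$.

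*Proof of Theorem 4:*

(Step 1) **Linear program.** Allow session $c$ only paths of at most $2\Delta(c)$ hops. Require the load $x$ to satisfy
$$\sum_{l'}a(l',l)\,x_{l'}\le\frac1{48}\qquad\text{for all }l.\tag{6}$$
Indexing the flow variables by session, link and hop number gives a program of polynomial size, since no path needs more hops than there are nodes. Its solutions decompose into polynomially many paths.

For an admissible vector, Markov's inequality puts at least half of each session's rate on allowed paths. By (A2), scaling that half by $1/(48\kappa)$ satisfies (6). This proves (i).

Assign each arriving packet to a path at random, in proportion to the path rates. This gives independent Poisson flows with $H\le2\Delta_m$.

(Step 2) **Scheduling a batch.** Write $a(q,p)$ for the coefficient between the links of requests $q$ and $p$. The *interference* at $p$ is $\sum_{q\ne p}a(q,p)$. We claim that $m$ requests, each with interference at most an integer $I\ge1$, can be served in $6I$ slots in polynomial time. The argument adapts the weighting method for majority colorings of digraphs [16].

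Solve the linear system
$$w(q)=1+\frac1{2I}\sum_{p\ne q}a(q,p)w(p).$$
Its coefficient matrix has column sums at most $1/2$, so $w\ge1$ and $\sum_qw(q)\le2m$.

Assign the requests to $6I$ slots arbitrarily. Let $\Psi$ be the sum of $w(p)a(q,p)$ over ordered pairs of distinct requests in the same slot. Then $\Psi\le2mI$.

The contributions that $p$ would make to $\Psi$ in the different slots sum to at most $Iw(p)+2Iw(p)$. In some slot, its contribution is therefore at most $w(p)/2$. If $p$ suffers interference at least $1$ within its current slot, moving it there lowers $\Psi$ by at least $1/2$. After at most $4mI$ moves, no such request remains. No slot then has two requests on the same link, and every slot is feasible by (A1).

(Step 3) **The resolver.** Let $L=\lceil C_0\ln(4H)\rceil$ and $B=24L$. By (6), the interference at a tagged request in a Poisson batch of load $Bx$ has mean at most $B/48$. It exceeds $B/12$ with probability at most
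$$\exp\big((e-1)B/48-B/12\big)\le e^{-L}.$$
Reject such requests, and serve the rest in $B/2$ slots by Step 2. This is the resolver required by Lemma 6, with $\gamma=1/2$.

(Step 4) **Efficient repair.** It remains to replace Lemma 4 in the proof of Lemma 6 by an efficient rule. By (4), we may assume $n\sqrt\delta\le1$.

Fix a link. Let $Y_i\le Z_i$ be the interference that $F_i$ and $R_i$ cause there. We have $\mathbb E\,Y_i\le\delta B/48$ and
$$\mathbb E\,e^{3Z_i/B}\le\exp\big((B/48)(e^{3/B}-1)\big)\le2.$$
By $e^y-1\le ye^y$ and the Cauchy–Schwarz inequality,
$$\mathbb E\,e^{Y_i/B}-1\le\sqrt{\mathbb E[Y_i/B]\;\mathbb E\,e^{3Z_i/B}}\le\sqrt\delta.$$

Add a tagged request on this link to $R_i$. Its interference from the rest of $R_i$ and from the sets $F_j$ with $j\ne i$ is $X=Z_i+\sum_{j\ne i}Y_j$. By independence, $\mathbb E\,e^{X/B}\le2e^{n\sqrt\delta}\le6$.

In stage $k$, reject each request of $\bigcup_iF_i$ whose interference within this union exceeds $L_kB$. By the Mecke identity and Markov's inequality, the rejected set is $6e^{-L_k}$-sparse in each $R_i$. Step 2 serves the rest in $6L_kB\le2^{15}L_k^4B$ slots.

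The proof of Lemma 6 now gives $D_f\le(h_f+2)B$. Since $h_f\le2\Delta(c)$ for every flow of session $c$, this proves (ii). ■

## VII. Conclusion and Open Problems

For Poisson traffic, multi-hop flows can use all but an arbitrarily small fraction of any load that single-hop traffic sustains with low delay. The extra delay per hop is at most polylogarithmic in the longest route, in every interference model. It cannot be made constant in general, even after giving up any constant factor in throughput.

Several gaps remain.

- Under a bound on mean single-hop delay alone, our upper bound is $\log^7H$ and our lower bound is $\log H$.
- We do not know whether the iterated logarithms of Theorem 1 are attained on chordal graphs at efficiency $1/2$ or below.
- Our upper bounds use the longest route $H$ inside the logarithm. It would be better to use each flow's own hop count.
- We do not know whether exactly linear delay is possible at constant efficiency in the planar SINR model.
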